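# Projection onto the Positive Semi-Definite Space Tensor Cone: The Worst Case of the Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Qi, Xu, Yuan and Zhang proposed a dual algorithm for minimizing $(x-\bar x)^\top Q(x-\bar x)$ over the cone of positive semi-definite space tensors of even order $m$. They proved neither convergence of its iterates nor optimality. For positive definite $Q$, a standard argument shows that the iterates converge to a feasible point whose objective value is at most four times the minimum. We show that no constant smaller than four is valid for all $m$, even for $Q=I$, the case in which the algorithm was tested. For $Q=I$ and $m\to\infty$, the worst-case ratio is $4-(\ln m)^{-4+o(1)}$. For $m\ge4$, its supremum over positive definite $Q$ is at least $4-8\pi^2/m^2$. For the Frobenius norm of the tensor, the ratio is bounded away from four uniformly in $m$.

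**Keywords** Space tensor · Positive semi-definiteness · Relaxation method · Approximation ratio · Lower bound

## 1 Introduction

Fix a positive even integer $m$ and put $n=\frac12(m+1)(m+2)$. We identify $x=(x_{ij})\in\mathbb R^n$ with the ternary form
$$x(y)=x^\top\psi(y),\qquad \psi(y)=\big(y_1^iy_2^jy_3^{m-i-j}\big)_{i+j\le m}.$$
The nonnegative forms make up the positive semi-definite space tensor cone $\mathcal S$. In diffusion tensor imaging [11], a least squares estimate $\bar x$ is corrected by solving
$$\min\{P(x)=(x-\bar x)^\top Q(x-\bar x):x\in\mathcal S\}.\tag{1}$$
We assume throughout that $Q$ is positive definite, and denote the solution by $x^*$.

Algorithm 4 of [10], the *dual algorithm*, starts from $x^{(0)}=\bar x$. It finds a minimizer $y^{(k)}$ of $x^{(k)}(y)$ on the unit sphere and stops if the minimum is nonnegative. Otherwise it sets
$$x^{(k+1)}=x^{(k)}-\frac{x^{(k)}(y^{(k)})}{\psi(y^{(k)})^\top Q^{-1}\psi(y^{(k)})}\,Q^{-1}\psi(y^{(k)}).\tag{2}$$
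Lemma 1 of [10] shows that accumulation points are feasible. The authors observe that this gives neither convergence nor optimality, and they report experiments with $Q=I$. They also sketch a variant with restarts, which we do not consider.

Iteration (2) is a relaxation method in the sense of Agmon [1] and Motzkin and Schoenberg [9]. The classical theory of Fejér monotone sequences [2, 5] gives a feasible limit $x^\infty$ with $P(x^\infty)\le4P(x^*)$. Methods that may also decrease multipliers, such as Hildreth's [6], are designed to find the nearest point itself. Worst-case examples for exact nearest point methods [3, 4] concern the number of steps. We know of no earlier estimate of the quality of the limit of (2) beyond the factor four. Define
$$\rho(m,Q)=\sup\frac{P(x^\infty)}{P(x^*)},$$
where the supremum is over all $\bar x\notin\mathcal S$ and all ways of breaking ties.

Our main result (Theorems 1 and 4) is that, for all sufficiently large even $m$,
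$$4-C\Big(\frac{\ln\ln m}{\ln m}\Big)^4\ \le\ \rho(m,I)\ \le\ 4-\frac{c}{(\ln m)^4}.\tag{3}$$
Here $C$ and $c$ are positive absolute constants. On the worst instances, the algorithm returns almost the mirror image $2x^*-\bar x$ of its input. The lower bound in (3) is asymptotic. If $Q$ may be chosen, large ratios occur at small orders: Theorem 3 gives a ratio above three for $m=8$. Both lower bounds hold however ties are broken. Theorem 2 shows that the ratio stays away from four for the Frobenius norm.

We write $\langle x,x'\rangle=x^\top Qx'$, and $\|\cdot\|$ is the associated norm. The Euclidean norm of $y\in\mathbb R^3$ is $|y|$. Constants denoted by $C$ or implied by $O(\cdot)$ and $\asymp$ are absolute.

## 2 Convergence and Upper Bounds

### 2.1 The Limit of the Iterates

For $|y|=1$, let
$$w(y)=\big(\psi(y)^\top Q^{-1}\psi(y)\big)^{1/2},\qquad a(y)=Q^{-1}\psi(y)/w(y).$$
Then $\|a(y)\|=1$ and $x(y)=w(y)\langle a(y),x\rangle$. With $a^{(k)}=a(y^{(k)})$, iteration (2) becomes
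$$x^{(k+1)}=x^{(k)}+d_ka^{(k)},\qquad d_k=-\langle a^{(k)},x^{(k)}\rangle>0.$$
Following Goffin [5], we use the margin
$$\sigma=\max_{\|z\|=1}\ \min_{|y|=1}\ \langle a(y),z\rangle .$$
It is positive because the form $|y|^m$ is positive definite. The next proposition is standard, and we prove it because we need its details.

**Proposition 1** *The iterates converge to a point $x^\infty\in\mathcal S$, which is the last iterate if the algorithm stops. Let $z\in\mathcal S$, and put*
$$r=\|\bar x-z\|,\qquad D=x^\infty-\bar x,\qquad U=\tfrac12(\bar x+x^\infty)-z .$$
*Then $\|x^{(k)}-z\|\le r$ for all $k$, $\ \sigma\sum_kd_k\le\|D\|\le2r$, and*
$$\|D\|^2+4\|U\|^2+2\sum_kd_k^2\le4r^2.\tag{4}$$

*Proof* Since $\langle a^{(k)},z\rangle\ge0$, we have
$$\|x^{(k+1)}-z\|^2\le\|x^{(k)}-z\|^2-d_k^2.$$
By the definition of $\sigma$,
$$\sigma\sum_{j<k}d_j\le\|x^{(k)}-\bar x\|\le2r.$$
Hence the iterates converge. In an infinite run, the minimum of $x^{(k)}$ on the sphere is $-d_kw(y^{(k)})\to0$. Thus $x^\infty\in\mathcal S$. Finally, the parallelogram law gives
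$$\|D\|^2+4\|U\|^2=2r^2+2\|x^\infty-z\|^2\le4r^2-2\sum_k d_k^2.\qquad\square$$

Taking $z=x^*$ gives $\rho(m,Q)\le4$. It also shows that $P(x^\infty)\ge(4-\eta)P(x^*)$ implies
$$\|x^\infty-(2x^*-\bar x)\|\le\sqrt\eta\,\|\bar x-x^*\|.$$

**Example 1** Let $m=2$, $Q=I$ and $\bar x=-(2y_1^2+y_1y_2+2y_2^2)$. Then $x^{(1)}=-(y_1-y_2)^2/3$ and $x^{(2)}=(y_1+y_2)^2/9$, and the algorithm stops. The output is not optimal, since $P(x^{(2)})=281/27>9=P(0)$.

### 2.2 The Coefficient Norm

**Lemma 1** *Let $Q=I$. Then $\langle a(y),a(y')\rangle\ge0$ for all unit vectors $y,y'$, and*
$$\sigma\ge\frac1{12(1+\ln m)}.$$

*Proof* The first statement is Hunter's theorem on complete symmetric polynomials of even degree [7]. It follows from the known identity
$$m!\,\psi(y)^\top\psi(y')=\mathbb E\Big(\sum_{i=1}^3y_iy_i'Z_i\Big)^m,$$
where the $Z_i$ are independent standard exponential random variables.

For the second, let $k=\lfloor m/4\rfloor$ and $p(s)=\sum_{i=0}^ks^{2i}/\sqrt{i+1}$. For $l\le k$, the coefficient of $s^{2l}$ in $p^2$ is at least one. Since $m+1\le4(k+1)$, it follows that
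$$\sum_{l=0}^ms^{2l}\le4p(s)^2\qquad(|s|\le1).$$
The form $z_3(y)=y_3^m\,p(y_1/y_3)\,p(y_2/y_3)$ is nonnegative and has norm $\sum_{i\le k}1/(i+1)\le1+\ln m$. By the last display, $w(y)\le4z_3(y)$ whenever $|y_3|\ge|y_1|,|y_2|$.

Define $z_1,z_2$ by permuting the variables, and let $z=4(z_1+z_2+z_3)$. Then $\langle a(y),z\rangle\ge1$ for all $y$, and $\|z\|\le12(1+\ln m)$. $\square$

**Theorem 1** *For $Q=I$ and every even $m\geq 2$,*
$$\rho(m,I)\le4-\frac{\sigma^4}{2048}\le4-\frac{c}{(\ln m)^4}.$$

*Proof* Apply Proposition 1 with $z=x^*$. If $\sum d_k^2\ge\|D\|^2/2$, then (4) bounds the ratio by two. Assume the contrary, and put $\gamma_{ij}=\langle a^{(i)},a^{(j)}\rangle\in[0,1]$. Then
$$\sum_{i<j}d_id_j\gamma_{ij}=\tfrac12\Big(\|D\|^2-\sum_k d_k^2\Big)\ge\tfrac14\|D\|^2.\tag{5}$$
For each $j$ we have
$$x^{(j)}-x^*=U+\tfrac12\sum_{i<j}d_ia^{(i)}-\tfrac12\sum_{i\ge j}d_ia^{(i)} .$$
The inner product of the left side with $a^{(j)}$ is at most $-d_j$. Therefore
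$$\tfrac12\sum_i\operatorname{sgn}(j-i)\,d_i\gamma_{ij}\le-\langle a^{(j)},U\rangle .$$
Let $M=\sum_k d_k$ and $f_j=M^{-1}\sum_{i\le j}d_i\in[0,1]$. Multiplying by $f_jd_j$ and summing over $j$ gives
$$\tfrac12\sum_{i<j}(f_j-f_i)d_id_j\gamma_{ij}\le\|U\|\,\Big\|\sum_jf_jd_ja^{(j)}\Big\|\le\|U\|\,\|D\|.\tag{6}$$
The last step uses $\gamma_{ij}\ge0$.

Put $\eta=\sigma^2/8$. For fixed $i$, the $d_j$ with $j>i$ and $f_j-f_i<\eta$ sum to at most $\eta M$. So these pairs contribute at most $\eta M^2\le\|D\|^2/8$ to (5). The remaining pairs contribute at least $\|D\|^2/8$, and (6) gives
$$\|U\|\ge\sigma^2\|D\|/128.$$
By (4), the ratio is at most $4/(1+\sigma^4/4096)\le4-\sigma^4/2048$. Lemma 1 gives the second inequality. $\square$

### 2.3 The Frobenius Norm

The Frobenius norm of the symmetric tensor corresponds to the diagonal matrix $Q_F$ with entries $i!\,j!\,(m-i-j)!/m!$.

**Theorem 2** *There is an absolute constant $c>0$ such that $\rho(m,Q_F)\le4-c$ for every even $m\ge2$.*

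*Proof* Here $w\equiv1$ and $\langle a(y),a(y')\rangle=(y^\top y')^m\ge0$. Partition the sphere into the Voronoi cells of a maximal set with angular separation $\frac12m^{-1/2}$. Any two points of one cell satisfy $(y^\top y')^m\ge\frac12$.

Fix $i$, and let $j_1<\dots<j_q$ be steps with $j_1\ge i$ whose directions lie in one cell. No step decreases any value of the form, so
$$-d_{j_q}=x^{(j_q)}(y^{(j_q)})\ge x^{(i)}(y^{(j_q)})+\tfrac12\sum_{l<q}d_{j_l}\ge-d_i+\tfrac12\sum_{l<q}d_{j_l}.$$
Thus the steps from $i$ onwards in any one cell have total length at most $2d_i$.

For $l\geq1$, the caps of radius $lm^{-1/2}$ about $\pm y^{(i)}$ meet $O(l^2)$ cells. Outside these caps, $(y^\top y^{(i)})^m\le e^{-l^2/2}$. Summing over $l$ gives
$$\sum_{j\ge i}d_j\langle a^{(i)},a^{(j)}\rangle\le Cd_i.$$
Hence $\|D\|^2\le2C\sum_i d_i^2$, and (4) completes the proof. $\square$

## 3 Lower Bounds

### 3.1 A Comparison Lemma

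The algorithm minimizes $w(y)\langle a(y),x\rangle$. Where $w$ decreases rapidly, it must therefore treat the constraints essentially in order of decreasing $w$. The next lemma compares any run with a planned path that follows this order.

**Lemma 2** *Let $\omega\in\mathcal S$ vanish on the unit sphere exactly at $\pm y_1,\dots,\pm y_J$, where $w(y_{j+1})\le\tau w(y_j)$ and $\tau<1$. Put $a_j=a(y_j)$. Let $\beta\ge0$, and suppose that nonzero vectors $X_1,\dots,X_{J+1}$ satisfy*
$$X_{j+1}=X_j+c_ja_j,\quad c_j\ge0,\qquad\langle a_i,X_j\rangle\ge-\beta\quad(1\le i\le j\le J).$$
*Put $r=\|X_1\|$, and suppose that*
$$\Gamma=\frac{\langle X_1,X_1-X_{J+1}\rangle-2\beta r/\sigma-\tau r\sum_jc_j}{r\,\|X_{J+1}\|}>0 .$$
*Then, as $\Lambda\to\infty$, every run from $\bar x=\Lambda\omega+X_1$ satisfies $P(x^\infty)/P(x^*)\ge\Gamma^2-o(1)$. In particular, $\rho(m,Q)\ge\Gamma^2$.*

*Proof* Put $\xi_k=x^{(k)}-\Lambda\omega$ and $\xi_\infty=x^\infty-\Lambda\omega$. Proposition 1 with $z=\Lambda\omega$ gives $\|\xi_k\|\le r$ and $\sum d_k\le2r/\sigma$. At every step,
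$$0>x^{(k)}(y^{(k)})\ge\Lambda\omega(y^{(k)})-r\,w(y^{(k)}).\tag{7}$$
Hence $y^{(k)}$ is within $o(1)$ of $\pm y_{j(k)}$ for some index $j(k)$, uniformly in $k$ and in the run.

Let $J_{-1}=1$ and $J_k=\max\{J_{k-1},j(k)\}$, and let $J_\infty$ be the final value. Summation by parts gives
$$\langle\xi_\infty,X_{J+1}\rangle-r^2=\sum_kd_k\langle a^{(k)},X_{J_k}\rangle+\sum_k\sum_{i=J_{k-1}}^{J_k-1}c_i\langle a_i,\xi_k\rangle+\sum_{i=J_\infty}^Jc_i\langle a_i,\xi_\infty\rangle .$$

Since $j(k)\le J_k$, the first sum is at least $-2\beta r/\sigma-o(1)$.

In the second sum, $i<j(k)$. Using $\omega(y_i)=0$, the minimality of $y^{(k)}$ and (7), we get
$$w(y_i)\langle a_i,\xi_k\rangle=x^{(k)}(y_i)\ge-r\,w(y^{(k)})\ge-r(\tau+o(1))\,w(y_i).$$
Each $i$ occurs at most once, so this sum is at least $-\tau r\sum c_i-o(1)$.

The third sum is nonnegative because $x^\infty\in\mathcal S$. Consequently,
$$\|x^\infty-\bar x\|\ge\frac{\langle\xi_\infty-X_1,X_{J+1}\rangle}{\|X_{J+1}\|}\ge\Gamma r-o(1).$$
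In particular $\bar x\notin\mathcal S$ for large $\Lambda$. Since $P(x^*)\le P(\Lambda\omega)=r^2$, the result follows. $\square$

### 3.2 General Weight Matrices

We first use the familiar fact that many small projections can rotate a vector with little loss of length; see, for example, [8].

**Theorem 3** *Let $m\ge4$ be even and let $J=m^2/4$. Then*
$$\sup_{Q\succ0}\rho(m,Q)\ge\big(1+\cos^J(\pi/J)\big)^2\ge4-\frac{8\pi^2}{m^2}.$$

*Proof* Let $y_1,\dots,y_J$ be the normalizations of the points $(i,j,1)$ with $1\le i,j\le m/2$. Let
$$\omega(y)=\prod_{i=1}^{m/2}(y_1-iy_3)^2+\prod_{j=1}^{m/2}(y_2-jy_3)^2,$$
where in this formula $y_1,y_2,y_3$ are the coordinates of $y$. This form has exactly the required zeros. The $J$ vectors $\psi(y_j)$ are linearly independent, because tensor product Lagrange interpolation on the grid uses total degree $m-2$.

Put $\theta=\pi/J$ and fix $\zeta>0$. In Euclidean space $\mathbb R^2\times\mathbb R^{n-2}$, define the linearly independent vectors
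$$g_j=\big(-\sin((j-1)\theta),\ \cos((j-1)\theta),\ \zeta e_j\big),\qquad 1\le j\le J,$$
where the $e_j$ are coordinate vectors. Choose an invertible matrix $B$ with $B\psi(y_j)=\tau^jg_j$, and let $Q=(B^\top B)^{-1}$. The map $x\mapsto B^{-\top}x$ is an isometry onto Euclidean space that sends $a_j$ to a positive multiple of $g_j$. Moreover, $w(y_{j+1})=\tau w(y_j)$.

In these Euclidean coordinates, let
$$X_1=(1,0,0),\qquad X_{j+1}=X_j+\tan\theta\,\sec^{j-1}\theta\;g_j.$$
The planar part of $X_j$ has length $\sec^{j-1}\theta$ and argument $(j-1)\theta$. Its other coordinates are nonnegative. Hence
$$g_i^\top X_j\ge\sec^{j-1}\theta\,\sin((j-i)\theta)\ge0\qquad(i\le j\le J).$$
Lemma 2 applies with $\beta=0$. As $\tau,\zeta\to0$, we have $X_{J+1}\to-\sec^J\theta\,X_1$ and $\Gamma\to1+\cos^J\theta$. Finally, $\cos^J\theta\ge1-\pi^2/(2J)$. $\square$

For $m=8$ the first bound exceeds three.

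### 3.3 A Continuous Model for the Coefficient Norm

When $Q=I$, we cannot prescribe the angles between the constraints. We use their limiting form instead. Let
$$b(u)=\operatorname{sech}u\,(1,\tanh u,\tanh^2u,\dots),\qquad\text{so that}\quad\langle b(u),b(u')\rangle=\operatorname{sech}(u-u').$$
Regard $\mathbb R^n$ as the subspace of square-summable double sequences supported on $i+j\le m$. If $y$ is the normalization of $(\tanh u,\tanh v,1)$, then $a(y)$ is the normalized truncation of $b(u)\otimes b(v)$.

We will work in a region of the $(u,v)$-plane with side of order $\ln m$. Our path crosses it in rows of alternating direction. The rows are bent slightly, so that the end of each row is coupled to the beginning of the next.

Assume that $m$ is large, and set
$$L=\frac{\ln m}{16},\qquad\varepsilon=\frac{20\ln L}{L},\qquad\kappa=\int_{\mathbb R}|s|\operatorname{sech}s\,ds,$$
$$H=\ln\frac{4\pi}{\kappa\varepsilon},\qquad N=\Big\lfloor\frac LH\Big\rfloor-1 .$$
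Since $\kappa\le4$, we have $e^{-H}\le\varepsilon$. Also $N\asymp1/\varepsilon$. Let
$$g(t)=\operatorname{sech}\varepsilon t,\qquad\varphi(t)=\tfrac12\operatorname{arsinh}(\tanh\varepsilon t).$$
For $1\le p\le N$ and $t\in\mathbb R$, define
$$u_p(t)=3L+(-1)^pt,\qquad v_p(t)=pH+\varphi(t),\qquad e_p(t)=b(u_p(t))\otimes b(v_p(t)).$$
Order the pairs $(p,t)$ lexicographically. For a family $f=(f_1,\dots,f_N)$ of smooth functions on $\mathbb R$, put
$$|f|_k=\max_{p,\ i\le k}\ \sup_t\frac{|f_p^{(i)}(t)|}{\varepsilon^ig(t)},\qquad[f]=\sum_p\int f_p(t)e_p(t)\,dt,$$
$$(Gf)_p(t)=\langle e_p(t),[f]\rangle .$$
Define $(Af)_p(t)$ in the same way as $(Gf)_p(t)$, but reverse the sign of the contribution of all pairs later than $(p,t)$. The kernel of $A$ is antisymmetric. Finally, let
$$c_p(t)=F_p\,g(t),\qquad F_p=\sin\frac{\pi p}{N+1}.$$

**Lemma 3** *We have*
$$|Gf|_0\le C|f|_0,\qquad|Gf-\pi f|_k\le C\varepsilon|f|_{k+1}\quad(k\le2),\qquad|Ac|_3\le C\varepsilon^2 .$$

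*Proof* Put $\iota=(-1)^{p-q}$. In the integral over row $q$, substitute $\iota(t-s)$ for the variable of integration. Since $\varphi$ is odd,
$$(Gf)_p(t)=\sum_q\int\operatorname{sech}(s)\,K_{pq}(t,s)\,f_q(\iota(t-s))\,ds,$$
$$K_{pq}(t,s)=\operatorname{sech}\big((p-q)H+\varphi(t)-\iota\varphi(t-s)\big).$$
The formula for $A$ has the extra factor $\operatorname{sgn}(p-q)$ when $q\ne p$, and $\operatorname{sgn}s$ when $q=p$.

We have $|\varphi|\le\frac12$ and $|\varphi^{(i)}|\le C\varepsilon^i$ for $i\le4$. Thus $\Delta=\varphi(t)-\varphi(t-s)$ satisfies $|\partial_t^i\Delta|\le C\varepsilon^i\min\{1,\varepsilon|s|\}$ for $i\le3$. For these $i$, the chain rule gives
$$|\partial_t^iK_{pq}|\le C\varepsilon^{i+|p-q|},\qquad|\partial_t^i(K_{pp}-1)|\le C\varepsilon^{i+2}s^2,\tag{8}$$
$$\big|\partial_t^i\big(K_{p,p\pm1}-2e^{-H}e^{\pm2\varphi(t)}\big)\big|\le C\varepsilon^{i+2}(1+|s|).\tag{9}$$
The first bound uses the exponential decay of $\operatorname{sech}$ and its derivatives. The second uses that $\operatorname{sech}\Delta-1$ is $\Delta^2$ times a smooth function of $\Delta$. For (9), write
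$$K_{p,p\pm1}=\operatorname{sech}\big(H\mp(2\varphi(t)-\Delta)\big)$$
and use $\operatorname{sech}x=2e^{-x}+O(e^{-3x})$, which may be differentiated.

Next, $g(t-s)\le e^{|s|/2}g(t)$. Therefore, for $i\le k$,
$$\begin{aligned}|\partial_t^if_q(\iota(t-s))|&\le\varepsilon^ie^{|s|/2}g(t)\,|f|_k,\\ |\partial_t^i(f_p(t-s)-f_p(t))|&\le\varepsilon^{i+1}|s|e^{|s|/2}g(t)\,|f|_{k+1}.\end{aligned}\tag{10}$$
The function $(1+s^2)e^{|s|/2}\operatorname{sech}s$ is integrable, and $\int\operatorname{sech}s\,ds=\pi$. The first two assertions now follow from (8), (10) and the Leibniz rule.

For the third assertion, all error terms are measured in $|\cdot|_3$. Note that $|g^{(i)}|\le C\varepsilon^ig$ for $i\le5$. Expand $g(t-s)$ to first order in $s$ and use (8). Row $p$ then contributes to $(Ac)_p$ the amount
$$-\kappa F_pg'(t)+O(\varepsilon^2)=\kappa\varepsilon F_pg(t)\tanh\varepsilon t+O(\varepsilon^2).$$
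With $F_0=F_{N+1}=0$, we have $F_{p\pm1}=F_p+O(\varepsilon)$. By (9), (10) and the evenness of $g$, the rows $p-1$ and $p+1$ together contribute
$$2\pi e^{-H}F_pg(t)\big(e^{-2\varphi(t)}-e^{2\varphi(t)}\big)+O(\varepsilon^2)=-\kappa\varepsilon F_pg(t)\tanh\varepsilon t+O(\varepsilon^2).$$
The leading terms cancel. By (8), all other rows contribute $O(\varepsilon^2)$ in total. $\square$

### 3.4 The Lower Bound for the Coefficient Norm

**Theorem 4** *For all sufficiently large even $m$,*
$$\rho(m,I)\ge4-C\Big(\frac{\ln\ln m}{\ln m}\Big)^4 .$$

*Proof* **Step 1: a continuous path.** Let $T$ be the operator $f\mapsto f-Gf/\pi$, and put
$$h=-\frac1{2\pi}\big(Ac+TAc+T^2Ac\big).$$
By Lemma 3,
$$|h|_0\le C\varepsilon^2,\qquad Gh+\tfrac12Ac=\tfrac12T^3Ac,\qquad|T^3Ac|_0\le C\varepsilon^5.\tag{11}$$
In this proof, let $D=[c]$ and $U=[h]$. We have
$$\sum_p\int g\asymp\varepsilon^{-2},\qquad\sum_p\int c_p^2\asymp\varepsilon^{-2}.$$
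Since $A$ is antisymmetric, $\sum_p\int c_p(Ac)_p=0$. Now use $\langle[f],[f']\rangle=\sum_p\int f_p(Gf')_p$ together with Lemma 3 and (11). This gives
$$\|D\|^2\asymp\varepsilon^{-2},\qquad\|U\|^2=O(\varepsilon^2),\qquad\langle U,D\rangle=O(\varepsilon^3).\tag{12}$$
Let $X(p,t)$ be $U-D/2$ plus the part of the integral $[c]$ that precedes $(p,t)$. This path runs from $U-D/2$ to $U+D/2$. By (11),
$$\langle e_p(t),X(p,t)\rangle=\big(Gh+\tfrac12Ac\big)_p(t)=O(\varepsilon^5).\tag{13}$$

**Step 2: the directions.** In each row, divide $[-L,L]$ into $\lceil L^{21}\rceil$ equal intervals. List their left endpoints in lexicographic order as $(p_j,t_j)$, $1\le j\le J$. Write $(u_j,v_j)$ for the corresponding points of the plane, and let $y_j$ be the normalization of $(\tanh u_j,\tanh v_j,1)$. Then
$$2L\le u_j\le4L,\qquad1\le v_j\le L,\qquad J\le L^{23}\le m/2 .$$
On $[-L,L]$ we have $\varphi'\ge\frac13\varepsilon e^{-2\varepsilon L}=\frac13\varepsilon L^{-40}$, and consecutive rows are separated by at least $H-1$. Thus $v_{j+1}-v_j\ge L^{-61}$.

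Put $\chi_j=3-\operatorname{sech}^2u_j-\operatorname{sech}^2v_j\in[1,3]$. Then
$$\chi_{j+1}-\chi_j\ge L^{-61}e^{-2L}-4e^{-4L}\ge m^{-1/4}.$$
We have $w(y_j)=\chi_j^{-m/2}\,\|\psi(\tanh u_j,\tanh v_j,1)\|$, and the last norm lies in $[1,m]$. Hence
$$w(y_{j+1})\le\tau w(y_j),\qquad\tau=e^{-\sqrt m}.$$
The form
$$\omega(y)=|y|^{m-2J}\prod_{j=1}^J\big(|y|^2-(y^\top y_j)^2\big)$$
belongs to $\mathcal S$ and vanishes on the sphere exactly at the points $\pm y_j$.

**Step 3: the discrete path.** The part of $e_{p_j}(t_j)$ removed by truncation to $\mathbb R^n$ has squared norm at most $2\tanh^m(4L)\le2e^{-\sqrt m}$. Thus $a_j=a(y_j)$ is within $O(e^{-\sqrt m/2})$ of $e_{p_j}(t_j)$.

Let $\hat c_j$ and $\hat h_j$ be the integrals of $c_{p_j}$ and $h_{p_j}$ over the $j$th interval. Define
$$X_1=\sum_j\big(\hat h_j-\tfrac12\hat c_j\big)a_j,\qquad X_{j+1}=X_j+\hat c_ja_j .$$
Each $e_p$ is $2$-Lipschitz, and the intervals have length $O(L^{-20})$. The total mass of $c$ and $|h|$ is $O(L^2)$, and their mass outside $[-L,L]$ is $O(L^2e^{-\varepsilon L})=O(L^{-18})$. Consequently, $X_j$ is within $O(L^{-18})$ of $X(p_j,t_j)$. Likewise, $X_1$ and $X_{J+1}$ are within $O(L^{-18})$ of $U-D/2$ and $U+D/2$. All these vectors have norm $O(L^2)$.

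By (13), $\langle a_i,X_i\rangle\ge-C\varepsilon^5$. By the first part of Lemma 1, $\langle a_i,X_j\rangle\ge\langle a_i,X_i\rangle$ for $j\ge i$. So the hypotheses of Lemma 2 on the path hold with $\beta=C\varepsilon^5$.

**Step 4: the ratio.** By (12), $r=\|X_1\|=O(1/\varepsilon)$, and
$$\langle X_1,X_1-X_{J+1}\rangle=\tfrac12\|D\|^2+O(\varepsilon^3),$$
$$r\,\|X_{J+1}\|\le\tfrac12\big(\|X_1\|^2+\|X_{J+1}\|^2\big)=\tfrac14\|D\|^2+O(\varepsilon^2).$$
Lemma 1 gives $1/\sigma=O(L)$. Hence
$$\frac{2\beta r}{\sigma}+\tau r\sum_j\hat c_j=O(\varepsilon^4L)=O(\varepsilon^2).$$
Since $\|D\|^2\asymp\varepsilon^{-2}$, we obtain $\Gamma\ge2-O(\varepsilon^4)$. Lemma 2 completes the proof. $\square$

**Remark** A fixed stopping tolerance, as used in the experiments of [10], does not affect the lower bounds. The iteration commutes with positive scaling, so multiplying $\bar x$ by a large constant makes the tolerance arbitrarily small. The third sum in the proof of Lemma 2 is then at least $-o(1)$. We do not know whether the factor $(\ln\ln m)^4$ in (3) can be removed.
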